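\documentclass{article}
\usepackage{times,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vq}{\mathbf q}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vo}{\mathbf 0}
\newcommand{\vt}{\bm\theta}

\title{A Short Proof of the Sasvi Bound and Its Monotonicity for Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening detects zero coefficients of a Lasso solution before that solution is computed. The Sasvi rule of Liu, Zhao, Wang and Ye rests on an exact four-case formula for the largest inner product between a feature and a region containing the dual optimum. In this paper, we prove the formula from the Cauchy--Schwarz inequality and the convexity of a ball. Once the origin is placed at the known dual optimum, every case is the same elementary maximization, carried out in the whole space or in a hyperplane. No multipliers or derivatives are needed, and parallel vectors require no separate treatment. We also observe that the Sasvi regions are nested in the regularization parameter. This gives the monotonicity of the bound in three lines. The non-monotone case listed in the original sure removal theorem turns out never to occur.
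\end{abstract}

\section{Introduction}

Given a design matrix $X\in\mathbb R^{n\times p}$ with columns $\vx_1,\dots,\vx_p$ and a response $\vy\in\mathbb R^n$, Lasso~\cite{Tib} solves
\begin{equation}\label{eq:lasso}
\min_{\bm\beta}\ \tfrac12\|X\bm\beta-\vy\|^2+\lambda\|\bm\beta\|_1 .
\end{equation}
The problem is usually solved for a decreasing sequence of values of $\lambda$. Safe screening~\cite{EVR,XWR,WWY} uses the solution at $\lambda_1$ to confine the dual optimum at $\lambda_2<\lambda_1$ to a small region. A feature is discarded if its inner product with every point of the region is less than $1$ in absolute value.

The Sasvi region of Liu et al.~\cite{LZWY} is a dome, that is, the intersection of a ball and a half space. Their main theorem~\cite[Theorem 3]{LZWY} evaluates the resulting bound exactly, and their Theorem 4 describes its dependence on $\lambda_2$. Closed forms for domes predate Sasvi~\cite{EVR,XR}; see also \cite[Lemma 3]{XWR} and~\cite{FGS}. The derivations known to us are of two kinds: 1) solving a Lagrangian dual, as in~\cite{LZWY}, and 2) slicing the dome and optimizing over the height of the slice, as in~\cite{HD}.

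In this paper, we prove the main theorem in full without either auxiliary optimization. The formula belongs to Liu et al.\ and our tools are classical. What we contribute is the shorter proof, together with the nesting property that simplifies and sharpens their Theorem 4. No result of~\cite{LZWY} is assumed.

\medskip\noindent\textbf{Notations }
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between two nonzero vectors. In a formula containing $\pm$, the same sign is taken throughout.

\section{The Proposed Approach}

The only maximization that we need to solve is over a ball whose boundary passes through the origin. Let $V$ be a linear subspace of $\mathbb R^n$ and let $\vx,\vc\in V$. Then
\begin{equation}\label{eq:simple}
\max\left\{\ip{\vx}{\vz}:\ \vz\in V,\ \|\vz\|^2\le\ip{\vc}{\vz}\right\}
=\tfrac12\left[\|\vx\|\|\vc\|+\ip{\vx}{\vc}\right].
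\end{equation}
Indeed, the constraint says $\|2\vz-\vc\|\le\|\vc\|$, so Cauchy--Schwarz gives $\ip{\vx}{2\vz-\vc}\le\|\vx\|\|\vc\|$. Equality holds at $\vz=\frac12(\vc+\|\vc\|\vx/\|\vx\|)$ if $\vx\ne\vo$, and at $\vz=\vo$ otherwise.

We now recall the Sasvi region and write it in a form to which Eq.~\eqref{eq:simple} applies.

\subsection{The Dual Problem of Lasso}

Let $F=\{\vt:\|X^T\vt\|_\infty\le1\}$ and $\lambda_{\max}=\|X^T\vy\|_\infty$. For $k=1,2$, let $\vt_k^*$ be the point of $F$ nearest to $\vy/\lambda_k$. This is the dual optimum of Eq.~\eqref{eq:lasso} at $\lambda_k$, and $|\ip{\vx_j}{\vt_k^*}|<1$ forces the $j$-th coefficient of every solution at $\lambda_k$ to vanish~\cite[Section 2]{XWR}. These facts explain the use of the bound. Its proof needs only the standard variational inequality for nearest points.

\begin{lemma}\label{lem:vi}
If $\vt^*$ is the point of a closed convex set $F$ nearest to $\vv$, then $\ip{\vv-\vt^*}{\vt-\vt^*}\le0$ for all $\vt\in F$.
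\end{lemma}
To verify it, expand $\|\vv-\vt^*-t(\vt-\vt^*)\|^2\ge\|\vv-\vt^*\|^2$, divide by $t\in(0,1]$, and let $t\to0$.

\subsection{Feasible Set Construction}

Fix $\lambda_1$. Lemma~\ref{lem:vi}, used once at each parameter, places $\vt_2^*$ in the Sasvi region
\begin{equation}\label{eq:omega}
\Omega(\lambda_2)=\left\{\vt:\ \ip{\vt_1^*-\tfrac{\vy}{\lambda_1}}{\vt-\vt_1^*}\ge0,\ \
\ip{\vt-\tfrac{\vy}{\lambda_2}}{\vt_1^*-\vt}\ge0\right\}.
\end{equation}
As in~\cite{LZWY}, put
\begin{equation}\label{eq:ab}
\gamma=\frac1{\lambda_2}-\frac1{\lambda_1},\qquad
\va=\frac{\vy}{\lambda_1}-\vt_1^*,\qquad
\vb=\frac{\vy}{\lambda_2}-\vt_1^*=\va+\gamma\vy .
\end{equation}
Substituting $\vt=\vt_1^*+\vz$ in Eq.~\eqref{eq:omega} gives $\Omega(\lambda_2)=\vt_1^*+D$, where
\begin{equation}\label{eq:D}
D=\left\{\vz:\ \ip{\va}{\vz}\le0,\ \ \|\vz\|^2\le\ip{\vb}{\vz}\right\}.
\end{equation}
With this origin, the ball has the form used in Eq.~\eqref{eq:simple}, and the hyperplane that cuts it is a linear subspace.

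\subsection{Upper-bound Estimation}

Sasvi discards the $j$-th feature when both of the numbers
\begin{equation}\label{eq:u}
u_j^\pm(\lambda_2)=\max_{\vt\in\Omega(\lambda_2)}\ip{\pm\vx_j}{\vt}
=\pm\ip{\vx_j}{\vt_1^*}+\max_{\vz\in D}\ip{\pm\vx_j}{\vz}
\end{equation}
are less than $1$. Both vanish for a zero feature, so we take $\vx_j\ne\vo$ from now on. When $\va\ne\vo$, write $\vv^\bot=\vv-\va\ip{\vv}{\va}/\|\va\|^2$ for any vector $\vv$. The main theorem says which of the following two formulas holds for each sign:
\begin{align}
u_j^\pm(\lambda_2)&=\pm\ip{\vx_j}{\vt_1^*}
+\tfrac{\gamma}{2}\left[\|\vx_j^\bot\|\|\vy^\bot\|\pm\ip{\vx_j^\bot}{\vy^\bot}\right],\label{eq:flat}\\
u_j^\pm(\lambda_2)&=\pm\ip{\vx_j}{\vt_1^*}
+\tfrac12\left[\|\vx_j\|\|\vb\|\pm\ip{\vx_j}{\vb}\right].\label{eq:round}
\end{align}

\begin{theorem}\label{thm:main}
\textup{(Theorem 3 of~\cite{LZWY}.)}
Let $\vy\ne\vo$ and $\lambda_{\max}\ge\lambda_1>\lambda_2>0$. Then $\vb\ne\vo$, and with
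\[
\rho=\frac{\ip{\vb}{\va}}{\|\vb\|},\qquad \tau=\frac{\ip{\vx_j}{\va}}{\|\vx_j\|}
\]
the following statements hold.

1) If $\va\ne\vo$ and $\rho>|\tau|$, then Eq.~\eqref{eq:flat} gives both $u_j^+$ and $u_j^-$.

2) If $\tau>0$ and $\rho\le\tau$, then Eq.~\eqref{eq:flat} gives $u_j^+$ and Eq.~\eqref{eq:round} gives $u_j^-$.

3) If $\tau<0$ and $\rho\le-\tau$, then Eq.~\eqref{eq:round} gives $u_j^+$ and Eq.~\eqref{eq:flat} gives $u_j^-$.

4) If $\va=\vo$, then Eq.~\eqref{eq:round} gives both $u_j^+$ and $u_j^-$.
\end{theorem}

Supplement A contains the proof. The conditions are those of~\cite{LZWY}, with the common factor $1/\|\va\|$ cancelled. Geometrically, either the best point of the ball belongs to $D$, or any point of $D$ can be moved toward it, without loss, until it reaches the hyperplane. Eq.~\eqref{eq:simple} then gives Eq.~\eqref{eq:round} in the first situation and Eq.~\eqref{eq:flat} in the second.

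\section{Comparison with Existing Approaches}

The move along a segment is the familiar active-constraint principle of convex optimization: if dropping one inequality produces an optimum that violates it, the inequality may be replaced by an equality. We claim no novelty for this principle. The saving comes from using it in the coordinates of Eq.~\eqref{eq:D}, where the restricted problem is again Eq.~\eqref{eq:simple} and its value needs no simplification.

\subsection{Comparison with the Lagrangian Approach}

The proof in~\cite{LZWY} has three stages. It first establishes $\ip{\va}{\vb}\ge0$ and its equality case through three lemmas. It then centers the ball, forms a dual problem in two multipliers, and solves it by complementary slackness. Finally, six chains of equalities convert the answer into Eqs.~\eqref{eq:flat} and~\eqref{eq:round}.

We keep one idea from the first stage, namely testing the variational inequality at $\vt=\vo$. The segment argument replaces the second stage, and the third is not needed.

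The Lagrangian computation also divides by the multiplier of the ball. When the half space is active, this multiplier is $\|\vx_j^\bot\|/(\gamma\|\vy^\bot\|)$. An additional argument is therefore required if $\vx_j$ or $\vy$ is parallel to $\va$. Our proof covers these configurations as it stands.

\subsection{Comparison with the Slicing Approach}

The most elementary earlier derivation that we know is due to Herzet and Dr\'emeau~\cite[Appendices A and C]{HD}; a related reduction appears in~\cite{WR}. For a dome in the unit ball, they apply Cauchy--Schwarz on every slice parallel to the base. This leaves a scalar problem
\[
\max_{\delta\le t\le1}\ \left\{At+\sqrt{1-A^2}\sqrt{1-t^2}\right\},
\]
which they solve using first and second derivatives, treating $A=\pm1$ separately. To reach Theorem~\ref{thm:main} from there, one must still insert the center, radius and offset of the Sasvi dome and perform the conversion of the third stage above. We also apply Cauchy--Schwarz on a slice, but only on the base. Neither the scalar problem nor the conversion arises.

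\subsection{Comparison with the EDPP Approach}

The vector $\vb^\bot=\gamma\vy^\bot$ also underlies the enhanced DPP rule~\cite{WWY}, whose region is the smallest ball containing the Sasvi dome~\cite{YY}. An enclosing ball gives an upper estimate of $u_j^\pm$, whereas Theorem~\ref{thm:main} asserts exact values. We use $\vb^\bot$ to describe the base, which lies inside the dome, so the value obtained is attained.

\section{Feature Sure Removal Parameter}

We next let $\lambda_2$ vary. The monotonicity of the bounds can be read from the regions themselves, without Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:nested}
If $\lambda_1\ge\lambda_2\ge\lambda_2'>0$, then $\Omega(\lambda_2)\subseteq\Omega(\lambda_2')$. Hence $u_j^+$ and $u_j^-$ are both nonincreasing on $(0,\lambda_1]$.
\end{theorem}

Supplement B contains the proof. A feature discarded at $\lambda_2$ is thus discarded on all of $[\lambda_2,\lambda_1]$. The parameters at which it is discarded form an interval, and the left endpoint is its sure removal parameter.

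To compare this with~\cite[Theorem 4]{LZWY}, we recall that statement. It assumes that $\vy\neq\vo$, $\lambda_1\le\lambda_{\max}$, $\ip{\vx_j}{\va}\ge0$, and
\begin{equation}\label{eq:assume}
\lambda_1<\lambda_{\max}\ \Longrightarrow\ \vt_1^*\ne\vy/\lambda_{\max}.
\end{equation}
With $\vb(\lambda)=\vy/\lambda-\vt_1^*$, it uses the functions
\[
f(\lambda)=\frac{\ip{\vb(\lambda)}{\va}}{\|\vb(\lambda)\|},\qquad
g(\lambda)=\frac{\ip{\vb(\lambda)}{\vy}}{\|\vb(\lambda)\|}
\]
to define two thresholds:
\begin{itemize}
\item $\lambda_{2,a}=0$ if $\ip{\vy}{\va}/\|\vy\|\ge\ip{\vx_j}{\va}/\|\vx_j\|$. Otherwise $\lambda_{2,a}$ is the root of $f(\lambda)=\ip{\vx_j}{\va}/\|\vx_j\|$ in $(0,\lambda_1]$.
\item $\lambda_{2,y}=\lambda_1$ if $\va=\vo$ or $\ip{\va}{\vy}/\|\va\|\ge\ip{\vx_j}{\vy}/\|\vx_j\|$. Otherwise $\lambda_{2,y}$ is the root of $g(\lambda)=\ip{\vx_j}{\vy}/\|\vx_j\|$ in $(0,\lambda_1]$.
\end{itemize}
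The last equation has no root when $\va\ne\vo$ and $\vx_j$ is a positive multiple of $\vy$. In that case we take the limiting value $\lambda_{2,y}=0$.

The conclusions in~\cite{LZWY} are that 1) $u_j^+$ is nonincreasing, 2) $u_j^-$ is nonincreasing if $\lambda_{2,a}\le\lambda_{2,y}$, and 3) if $\lambda_{2,a}>\lambda_{2,y}$, then $u_j^-$ increases between the thresholds and decreases elsewhere. Theorem~\ref{thm:nested} contains the first two. The third holds vacuously, by the following result.

\begin{theorem}\label{thm:order}
Under the assumptions just listed, both thresholds are well defined and $\lambda_{2,a}\le\lambda_{2,y}$.
\end{theorem}

Supplement C contains the proof. In~\cite{LZWY}, the third case is interpreted as reflecting features that enter the Lasso path and later leave it. Such features exist, but they cause no loss of monotonicity. By Theorem~\ref{thm:nested}, a feature that is active anywhere in $[\lambda_2,\lambda_1]$ is simply not discarded at $\lambda_2$.

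\section{Conclusion}

Both expressions in the Sasvi bound are instances of Eq.~\eqref{eq:simple}, and the sign of one inner product chooses between them. The same coordinates show that the regions grow as $\lambda_2$ decreases, so the sure removal parameter can be located without a case analysis. Since the screening rule itself is unchanged, we refer to~\cite{LZWY} for its experimental evaluation.

\clearpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:vi} with $\vv=\vy/\lambda_1$ and $\vt=\vo$ gives $\ip{\va}{\vt_1^*}\ge0$. Since $\vb=\va+\gamma\lambda_1(\va+\vt_1^*)$, it follows that $\ip{\va}{\vb}\ge\|\va\|^2$. Thus $\vb\ne\vo$ (if $\va=\vo$, then $\vb=\gamma\vy$), and $\rho\ge0$.

Fix a sign and put $\vx=\pm\vx_j$. By Eq.~\eqref{eq:u}, we must maximize $\ip{\vx}{\vz}$ over $D$. Over the ball $B=\{\vz:\|\vz\|^2\le\ip{\vb}{\vz}\}\supseteq D$, the maximum is attained at
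\[
\vq=\frac12\left(\vb+\|\vb\|\frac{\vx}{\|\vx\|}\right),
\qquad\text{and}\qquad
\ip{\va}{\vq}=\frac{\|\vb\|}{2}(\rho\pm\tau).
\]

\noindent\textbf{Case $\rho\pm\tau\le0$. }
Then $\vq\in D$, so the maxima over $D$ and $B$ agree. Eq.~\eqref{eq:simple}, with $V=\mathbb R^n$ and $\vc=\vb$, gives Eq.~\eqref{eq:round}.

\medskip\noindent\textbf{Case $\rho\pm\tau>0$. }
Then $\va\ne\vo$. Let $H=\{\vz:\ip{\va}{\vz}=0\}$. For any $\vz\in D$ we have $\ip{\va}{\vz}\le0<\ip{\va}{\vq}$, so the segment from $\vz$ to $\vq$ meets $H$ at a point $\vw$. This point lies in $B$ by convexity, and $\ip{\vx}{\vw}\ge\ip{\vx}{\vz}$ because $\ip{\vx}{\vq}\ge\ip{\vx}{\vz}$. The maximum over $D$ therefore equals the maximum over its subset $B\cap H$. For $\vz\in H$,
\[
\ip{\vx}{\vz}=\ip{\vx^\bot}{\vz},\qquad
\ip{\vb}{\vz}=\ip{\va+\gamma\vy}{\vz}=\ip{\gamma\vy^\bot}{\vz}.
\]
Eq.~\eqref{eq:simple}, applied to $\vx^\bot$ with $V=H$ and $\vc=\gamma\vy^\bot$, gives Eq.~\eqref{eq:flat}.

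\medskip
Finally, since $\rho\ge0$, the number $\rho\pm\tau$ is positive for both signs in 1), only for $+$ in 2), only for $-$ in 3), and for neither sign in 4). \hfill$\Box$

\section{Proof of Theorem~\ref{thm:nested}}

By Eq.~\eqref{eq:D}, membership in $D$ means $\ip{\va}{\vz}\le0$ and $\|\vz\|^2-\ip{\va}{\vz}\le\gamma\ip{\vy}{\vz}$. As $\gamma\ge0$, these inequalities force $\vz=\vo$ or $\ip{\vy}{\vz}>0$. Hence they remain true when $\gamma$ increases, that is, when $\lambda_2$ decreases. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:order}}

If $\va=\vo$, then $\lambda_{2,a}=0$ and $\lambda_{2,y}=\lambda_1$. Suppose that $\va\ne\vo$, so that $\vy/\lambda_1\notin F$ and $\lambda_1<\lambda_{\max}$. Among the multiples of $\vy$ in $F$, the nearest to $\vy/\lambda_1$ is $\vy/\lambda_{\max}$. By Eq.~\eqref{eq:assume}, $\vt_1^*$ is therefore not a multiple of $\vy$, and neither is $\va$. Thus $\omega=\angle(\va,\vy)$ lies in $(0,\pi)$.

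As $\lambda$ decreases from $\lambda_1$ toward $0$, the point $\vb(\lambda)$ traverses the ray that starts at $\va$ and has direction $\vy$. Hence $\varphi(\lambda)=\angle(\va,\vb(\lambda))$ increases strictly and continuously from $0$ toward $\omega$, and
\[
f(\lambda)=\|\va\|\cos\varphi(\lambda),\qquad
g(\lambda)=\|\vy\|\cos(\omega-\varphi(\lambda)).
\]
Setting $\varphi(0)=\omega$ makes $\varphi$ a decreasing bijection from $[0,\lambda_1]$ onto $[0,\omega]$. The definitions of the thresholds now read
\[
\varphi(\lambda_{2,a})=\min\{\omega,\ \angle(\va,\vx_j)\},\qquad
\varphi(\lambda_{2,y})=\max\{0,\ \omega-\angle(\vx_j,\vy)\},
\]
so each threshold exists and is unique. The triangle inequality for angles, $\omega\le\angle(\va,\vx_j)+\angle(\vx_j,\vy)$, gives $\varphi(\lambda_{2,a})\ge\varphi(\lambda_{2,y})$. Therefore $\lambda_{2,a}\le\lambda_{2,y}$. \hfill$\Box$

\end{document}
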